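# Efficient Pairwise Learning with Missing Labels: Training at the Cost of Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker kernel ridge regression has a closed-form solution when every instance is labelled for every task. Once labels are missing it is trained iteratively, and the known worst-case guarantees for methods built on fast matrix-vector products require polynomially many products. We prove that, for a bounded kernel and a fixed regularization parameter, the cost of logarithmically many products suffices, provided that multiplication becomes sufficiently cheaper on pairwise independent subsamples. This holds for every pattern of missing labels and every smooth convex loss, with no assumption on the spectrum. For $m$ instances and $m$ tasks with arbitrary kernels, training takes $O(m^{2.5+\delta})$ operations for any $\delta>0$. For an arbitrary stationary kernel on an incomplete grid, it takes nearly linear time. We also show that Kronecker kernel ridge regression is an integral of two-step models with imaginary regularization parameters. It therefore has the hold-out and online shortcuts that were thought to be specific to the two-step method. Finally, two reductions identify barriers to exact shortcuts when labels are missing.

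## 1. Introduction to pairwise learning with missing labels

A drug screen measures compounds against proteins, a shop records purchases of products by customers, and a sensor network takes readings at stations over time. In each case a label belongs to a pair of objects, called a dyad. The labels fill a matrix only partly, and the missing entries are seldom placed at random.

Formally, there are instances $\mathbf d_1,\dots,\mathbf d_m$, tasks $\mathbf t_1,\dots,\mathbf t_q$ and a set $E\subseteq[m]\times[q]$ of $n$ labelled dyads. By symmetry we take $m\ge q$. Given an instance kernel $k$ and a task kernel $g$, with Gram matrices $K$ and $G$, the standard pairwise kernel is the Kronecker kernel
$$\Gamma\big((\mathbf d,\mathbf t),(\mathbf d',\mathbf t')\big)=k(\mathbf d,\mathbf d')\,g(\mathbf t,\mathbf t').$$
Training means minimizing
$$\sum_{e\in E}\ell_e(f(e))+\frac\lambda2\|f\|^2 \tag{1}$$
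over the reproducing kernel Hilbert space of $\Gamma$. The loss $\ell_e(t)=\frac12(t-y_e)^2$ gives Kronecker kernel ridge regression (KRR).

Stock et al. (2016) describe two computational obstacles for this method. First, its closed form needs a complete label matrix, and the iterative methods used otherwise are considerably slower. Second, they state that their shortcuts for holding out instances and tasks, and for online updating, cannot in general be derived for Kronecker KRR. These are their main reasons for preferring a different estimator, two-step KRR.

In this work we address both obstacles. Our main result, Theorem 1, reduces training to multiplication by the kernel matrix. Suppose that the kernel is bounded by one, that $\lambda$ is bounded below by a constant, and that the losses are smooth and convex. Then, for every $E$, problem (1) can be solved to accuracy $\varepsilon$ in

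- $O(m^2q^{1/2+\delta}\log m\,\log(1/\varepsilon))$ operations for arbitrary $K$ and $G$ and any fixed $\delta>0$;
- $O(N\log^2N\,\log(1/\varepsilon))$ operations for an arbitrary stationary kernel on a grid of $N$ points in a fixed dimension.

The condition number of (1) can be of order $n$ in this regime, and it enters only through a logarithm. The method solves smaller problems on random subsamples. An independent subsample would destroy the structure that makes multiplication fast. We show that pairwise independence is enough, so the subsamples can be affine subspaces or arithmetic progressions, which keep that structure.

Section 2 reviews the prediction settings and earlier work, and Section 3 fixes notation. Section 4 proves the reduction, an identity between Kronecker and two-step KRR, and two hardness results. Section 5 derives the algorithms for training, cross-validation and online updating.

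## 2. The different computational settings in pairwise learning

Stock et al. (2016) distinguish four prediction settings. Each has its own form of leave-one-out cross-validation. Before predicting the label of the dyad $(i,j)$, one removes:

- **Setting A:** that label only;
- **Setting B:** all labels of instance $i$;
- **Setting C:** all labels of task $j$;
- **Setting D:** all labels of instance $i$ and of task $j$.

For complete data, Kronecker KRR is trained by diagonalizing $K$ and $G$, which also gives a shortcut for Setting A. Two-step KRR has shortcuts for all four settings.

For incomplete data, the generalized vec trick multiplies the $n\times n$ kernel matrix by a vector in $O(n(m+q))$ operations (Airola and Pahikkala, 2018). It has been extended to other pairwise kernels (Viljanen et al., 2022) and to a stochastic version (Karmitsa et al., 2026). Related systems arise for Gaussian processes on partial grids (Wilson et al., 2014; Stroud et al., 2017; Højlund et al., 2026) and in tensor decomposition (Brust and Kolda, 2026).

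These techniques make a single product cheap, but many products may be needed. For $\lambda=1$, the usual bound for conjugate gradients is of order $\sqrt n$ iterations. It improves to $n^{1/3}$ when the largest eigenvalues are treated separately (Axelsson and Lindskog, 1986). A preconditioner of rank $r$ leaves a bound of order $\sqrt{n/r}$ unless the spectrum decays quickly (see Rudi et al., 2017; Dereziński et al., 2025). Accelerated coordinate methods need few passes over the data (Lee and Sidford, 2013; Shalev-Shwartz and Zhang, 2016), but their single-label updates do not use fast matrix multiplication or the fast Fourier transform. Table 1 compares the resulting bounds.

**Table 1.** Worst-case operation counts for ridge regression with $m=q$ and $\lambda=1$, up to logarithmic factors. The middle column evaluates the earlier techniques with matrix multiplication exponent $2.38$.

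| Problem | Earlier techniques | This work |
|---|---|---|
| Training, arbitrary $K$, $G$ and $E$ | $m^{3.05}$ (conjugate gradients), $m^3$ (coordinate methods), $m^{2.79}$ (low-rank preconditioning) | $m^{2.5+\delta}$ |
| Training, stationary kernel, arbitrary $E$ | $N^{4/3}$ (conjugate gradients), $N^{5/4}$ (low-rank preconditioning) | $N$ |
| Leave-one-out for Setting D, complete data | $m^2$ separate fits | $m^{2.38}$ |

Several ingredients of our proof are known. Balancing a square-root number of iterations against a shrinking problem is the principle of recursive preconditioning (Spielman and Teng, 2014). Lemma 1 is the accelerated proximal point method, in the form of Frostig et al. (2015) and Lin et al. (2015). Lemma 2 combines the control variates of Johnson and Zhang (2013), which Agarwal et al. (2020) applied to sampled subproblems, with the recursive regularization of Allen-Zhu (2018). Analyses that depend only on pairwise inclusion probabilities occur for coordinate descent (Qu and Richtárik, 2016), and random progressions are a standard tool in sparse Fourier algorithms (Gilbert et al., 2002). Our contribution is a recursion that needs no spectral approximation of the subsampled problem, together with subsamples on which multiplication stays fast.

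## 3. Pairwise learning using regularized kernel methods

All kernels are positive semi-definite with diagonal at most one. We count exact arithmetic operations, and the matrices $K$ and $G$ are given. The symbol $\omega$ denotes any number in $(2,3]$ such that $s\times s$ matrices can be multiplied in $O(s^\omega)$ operations. Every $\omega\in[2.38,3]$ qualifies (Coppersmith and Winograd, 1990).

### 3.1 Regularized problems

Write $f(e)=\langle f,\phi_e\rangle$, where $\|\phi_e\|\le1$. Each loss $\ell_e$ is convex, and its derivative is $1$-Lipschitz and can be evaluated in constant time. This covers the squared, logistic and Huber losses. A *problem on $S\subseteq E$ with parameter $\lambda$ and centre $z$* is, up to an additive constant, a function
$$J(f)=\sum_{e\in S}\ell_e(f(e))+\frac\lambda2\|f-z\|^2 .$$
The losses are summed, so $\lambda=1$ corresponds to a penalty of $1/n$ on the average loss. For a Gaussian process, $\lambda$ is the ratio of the noise variance to the signal variance.

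Let $f^*$ minimize $J$, and call $\Delta_J(f)=J(f)-J(f^*)$ the *gap*. Since $J$ is $\lambda$-strongly convex and $(\lambda+|S|)$-smooth,
$$\frac\lambda2\|f-f^*\|^2\le\Delta_J(f)\le\frac{\lambda+|S|}2\|f-f^*\|^2,\qquad \Delta_J(f)\le\frac{\|\nabla J(f)\|^2}{2\lambda}. \tag{2}$$
A gradient step of size $1/(\lambda+|S|)$ multiplies the gap by at most $1-\lambda/(\lambda+|S|)$. Summing the standard inequality $\ell(t)-\ell(u)-\ell'(u)(t-u)\ge\frac12(\ell'(t)-\ell'(u))^2$ and using $\nabla J(f^*)=0$ gives
$$\sum_{e\in S}\big(\ell_e'(f(e))-\ell_e'(f^*(e))\big)^2\le2\Delta_J(f). \tag{3}$$

A *halving* is a randomized procedure that takes $J$ and a starting point $f_0$ and returns $f$ with $\mathbb E\,\Delta_J(f)\le\frac12\Delta_J(f_0)$.

### 3.2 Sampling schemes

**Definition 1 (Balanced sample).** A random set $B\subseteq S$ is *balanced with rate $p$* if it contains each element with probability $p$, and each pair of distinct elements with a common probability that is at most $p^2$. Its *weights* are $\xi_e=\mathbf 1[e\in B]/p$.

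Pairwise independent samples of a common rate are balanced. The weights have mean one, variance $1/p-1$ and a common covariance $-\beta$ with $0\le\beta\le1$. Hence, for fixed vectors $v_e$,
$$\mathbb E\Big\|\sum_{e}(\xi_e-1)v_e\Big\|^2=\Big(\frac1p-1+\beta\Big)\sum_e\|v_e\|^2-\beta\Big\|\sum_ev_e\Big\|^2\le\frac1p\sum_e\|v_e\|^2. \tag{4}$$

**Definition 2 (Sampling scheme).** A *sampling scheme with exponent $\theta$* is a family of subsets of $E$, containing $E$, in which each member $S$ carries a description and a cost $c(S)\ge|S|$. There must be a constant $C$ such that, for every member $S$:

1. The kernel matrix $\Gamma_{SS}$ can be multiplied by a vector in $O(c(S))$ operations.
2. For every power of two $p\in(1/|S|,1]$, one can draw in $O(c(S))$ expected operations a member $B\subseteq S$ that is balanced with a known rate of at least $p$ and satisfies $\mathbb E\,c(B)\le Cp^\theta c(S)$.

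### 3.3 Kronecker and two-step kernel ridge regression

For a complete label matrix $Y$, both methods predict $\mathbf k^\top A\,\mathbf g$. Here $\mathbf k$ and $\mathbf g$ hold the kernel values between the test objects and the training objects. The coefficients solve
$$KA^{\rm KK}G+\lambda A^{\rm KK}=Y,\qquad (K+\lambda_dI)\,A^{\rm TS}\,(G+\lambda_tI)=Y.$$
We write $f^{\rm KK}_\lambda$ and $f^{\rm TS}_{\lambda_d,\lambda_t}$ for the two prediction functions. The second is also well defined for nonzero imaginary $\lambda_d$ and $\lambda_t$, and is then complex-valued.

## 4. Theoretical considerations

We first reduce training to multiplication. We then express Kronecker KRR through two-step KRR, and finally study what missing labels make difficult.

### 4.1 Reduction of training to multiplication

Put $\rho(\lambda)=1$ for $\lambda\ge1$ and $\rho(\lambda)=\lambda^{-1/2}\log(2/\lambda)$ for $\lambda<1$.

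**Theorem 1.** *Suppose that a kernel on $E$ has a sampling scheme with exponent $\theta>1/2$. For all losses as in Section 3.1, all $\lambda>0$ and all $\varepsilon\in(0,1)$, a randomized algorithm returns coefficients $\alpha_e$ such that $f=\sum_e\alpha_e\phi_e$ satisfies $\mathbb E\,\Delta_J(f)\le\varepsilon\,\Delta_J(0)$, where $J$ is the objective (1). Its expected number of operations is*
$$O\big(c(E)\,\rho(\lambda)\,\log(2n)\,\log(2/\varepsilon)\big).$$
*The implied constant depends only on $\theta$ and the constants in Definition 2.*

For ridge regression, (2) shows that the prediction at any dyad, in any of the four settings, is within mean squared distance $\varepsilon\|\mathbf y\|^2/\lambda$ of the exact KRR prediction.

The proof uses two lemmas. The first increases the regularization parameter, and the second trades a large parameter for a smaller set of labels.

**Lemma 1 (Acceleration).** *Let $\mu\ge\lambda$. A halving for a problem on $S$ with parameter $\lambda$ can be obtained from $O(\sqrt{\mu/\lambda}\,\log(2\mu/\lambda))$ halvings for problems on $S$ with parameter $\lambda+\mu$.*

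*Proof.* Put $\nu=\lambda/2$ and $a=\sqrt{\nu/\mu}$, so that $a^2\le1/2$. Start from $x=v=f_0$. In one step, let
$$w=\frac{x+av}{1+a},\qquad J_w(f)=J(f)+\frac\mu2\|f-w\|^2 .$$
Apply $\lceil\log_2(10/a^3)\rceil$ successive halvings to $J_w$, starting from $x$, and call the result $x'$. Set
$$u=\mu(w-x'),\qquad v'=(1-a)v+ax'-\frac a\nu u .$$
We track the potential $\Phi=\Delta_J(x)+\frac\nu2\|v-f^*\|^2$.

Let $x^+$ minimize $J_w$ and let $\eta=\Delta_{J_w}(x')$. Strong convexity gives $\frac{\lambda+\mu}2\|x'-x^+\|^2\le\eta$ and, for every $f$,
$$J_w(f)\ge J_w(x')-\eta+\frac{\lambda+\mu}2\|f-x^+\|^2 .$$
Insert $\|f-x^+\|^2\ge(1-t)\|f-x'\|^2-t^{-1}\|x'-x^+\|^2$ with $t=\nu/(\lambda+\mu)$. Since $1+1/t=3+a^{-2}\le\frac52a^{-2}$, expanding the squares yields
$$J(f)\ge J(x')+\langle u,f-x'\rangle+\frac\nu2\|f-x'\|^2-\frac{5\eta}{2a^2}. \tag{5}$$
By convexity of the squared norm,
$$\frac\nu2\|v'-f^*\|^2\le\frac{(1-a)\nu}2\|v-f^*\|^2+\frac{a\nu}2\|x'-f^*\|^2-a\langle u,(1-a)v+ax'-f^*\rangle+\frac{\|u\|^2}{2\mu}.$$
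Combine this with (5) at $f=x$, weighted by $1-a$, and at $f=f^*$, weighted by $a$. The inner products sum to
$$-(1-a^2)\langle u,w-x'\rangle=-(1-a^2)\frac{\|u\|^2}{\mu}\le-\frac{\|u\|^2}{2\mu}.$$
The new potential therefore satisfies $\Phi'\le(1-a)\Phi+5\eta/(2a^2)$.

Because $\min J_w\ge\min J$ and $\|x-w\|\le a\|x-v\|$,
$$\Delta_{J_w}(x)\le\Delta_J(x)+\frac\nu2\|x-v\|^2\le\Delta_J(x)+\nu\|x-f^*\|^2+\nu\|v-f^*\|^2\le2\Phi .$$
Thus $\mathbb E\eta\le a^3\Phi/5$, and $\mathbb E\Phi'\le(1-a/2)\Phi$. Initially $\Phi\le\frac32\Delta_J(f_0)$, so $\lceil3/a\rceil$ steps give a halving. ∎

Now let $\Lambda\ge2^8$ be a power of two, and let $J$ be a problem on $S$ with parameter $\lambda\ge\Lambda$. Define
$$\lambda_j=4^{j-1}\lambda,\qquad p_j=2^{9-j}/\Lambda\qquad(j\ge1),$$
and let $r$ be the first index with $\lambda_r\ge|S|$. Then $p_j\lambda_j\ge2^{j+7}$, so $1/|S|<p_j\le1$ for $j<r$. For a starting point $f_0$, remove the tangent from each loss:
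$$D_e(t)=\ell_e(t)-\ell_e(f_0(e))-\ell_e'(f_0(e))\,(t-f_0(e)).$$

> **Algorithm 1.** Set $J_1=J$. For $j=1,\dots,r$:
>
> 1. If $j<r$, draw a fresh balanced sample $B_j\subseteq S$ of rate at least $p_j$, with weights $\xi_e$, and set $\tilde J_j(f)=J_j(f)+\sum_{e\in S}(\xi_e-1)D_e(f(e))$. If $j=r$, set $\tilde J_r=J_r$.
> 2. Starting from $f_0$, apply $4j+3$ successive halvings to $\tilde J_j$. Call the result $f_j$.
> 3. Set $J_{j+1}(f)=J_j(f)+\frac32\lambda_j\|f-f_j\|^2$.
>
> Return $f_r$.

The problem $J_j$ has parameter $\lambda_j$. For $j<r$, the function $\tilde J_j$ equals $\sum_e\xi_eD_e(f(e))$ plus a quadratic with Hessian $\lambda_jI$. After multiplication by the rate of $B_j$, it is a problem on $B_j$ with losses $D_e$ and parameter at least one. For $j=r$, a gradient step is a halving.

**Lemma 2 (Subsampling).** *Algorithm 1 is a halving for $J$.*

*Proof.* Write $\Delta_0=\Delta_J(f_0)$, let $f_j^*$ minimize $J_j$, and put
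$$d_j=\lambda_j\|f_j-f_j^*\|^2,\qquad \gamma_j=\min J_j-\min J .$$
Evaluating $J_{j+1}$ at $f_j^*$ gives $\gamma_{j+1}\le\gamma_j+\frac32d_j$. Since $J\le J_j$, we also have $\Delta_J(f_j^*)\le\gamma_j$. We prove by induction that
$$\mathbb E\,d_j\le2^{-j}\Delta_0/3. \tag{6}$$
Assume (6) for all smaller indices. Then $\mathbb E\gamma_j\le\Delta_0/2$.

*Error from sampling.* For $j<r$, let
$$\zeta=\nabla\tilde J_j(f_j^*)=\sum_{e\in S}(\xi_e-1)\big(\ell_e'(f_j^*(e))-\ell_e'(f_0(e))\big)\phi_e ,$$
and for $j=r$ let $\zeta=0$. The point $f_j^*$ is determined before $B_j$ is drawn, so (4) applies conditionally. Comparing both derivatives with $\ell_e'(f^*(e))$ and using (3), we obtain
$$\mathbb E\|\zeta\|^2\le\frac{4\,\mathbb E\gamma_j+4\Delta_0}{p_j}\le\frac{6\Delta_0}{p_j}.$$
By (2), the minimizer $\tilde f$ of $\tilde J_j$ satisfies
$$\lambda_j\,\mathbb E\|\tilde f-f_j^*\|^2\le\frac{\mathbb E\|\zeta\|^2}{\lambda_j}\le\frac{6\Delta_0}{2^{j+7}}\le\frac{2^{-j}\Delta_0}{12}. \tag{7}$$

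*Error from inexact minimization.* For $i<j$, inequality (2) gives
$$\Delta_{J_{i+1}}(f_0)\le\Delta_{J_i}(f_0)+\tfrac32\lambda_i\|f_0-f_i\|^2\le7\Delta_{J_i}(f_0)+3d_i .$$
Hence $\mathbb E\,\Delta_{J_j}(f_0)\le8^{j-1}\Delta_0$. Conditionally on the past, $\tilde J_j$ has mean $J_j$ at both $f_0$ and $f_j^*$. Also, $\Delta_{\tilde J_j}(f_j^*)\le\|\zeta\|^2/(2\lambda_j)$. It follows that
$$\mathbb E\,\Delta_{\tilde J_j}(f_0)\le\mathbb E\,\Delta_{J_j}(f_0)+\frac{\mathbb E\|\zeta\|^2}{2\lambda_j}\le2\cdot8^{j-1}\Delta_0 .$$
After $4j+3$ halvings,
$$\lambda_j\,\mathbb E\|f_j-\tilde f\|^2\le2\cdot2^{-4j-3}\cdot2\cdot8^{j-1}\Delta_0=\frac{2^{-j}\Delta_0}{16}. \tag{8}$$
The quantity $\mathbb E\,d_j$ is at most twice the sum of (7) and (8), which proves (6).

Finally, $\lambda_r\ge|S|$ and (2) give $\Delta_{J_r}(f_r)\le d_r$. Therefore $\Delta_J(f_r)\le\gamma_r+d_r\le\frac32\sum_{j\le r}d_j$, whose expectation is at most $\Delta_0/2$. ∎

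A single balanced sample controls the distance to the minimizer, but not the loss on the labels outside the sample. The increasing penalties in Algorithm 1 turn the first kind of bound into the second. This is why no matrix concentration inequality is needed.

*Proof of Theorem 1.* We define a recursive halving for all problems with parameter at least one on members of the scheme. If the set is empty, return the centre. If the parameter is at least $\Lambda$, run Algorithm 1. Otherwise apply Lemma 1 with $\mu=\Lambda$, using Algorithm 1 for its halvings. In either case Algorithm 1 runs $O(\sqrt\Lambda\log\Lambda)$ times, and its halvings on the sets $B_j$ are recursive calls.

At recursion depth $\lceil\log_2n\rceil$ we instead take $n+1$ gradient steps. These form a halving, since each multiplies the gap by at most $1-1/(n+1)$. By induction from this depth upwards, Lemmas 1 and 2 show that every call is a halving.

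*Work within one call.* A call on $S$ receives the values of its centre $z$ and its starting point $f_0$ on $S$. Every point that it forms, including the centres that it passes on, has the form
$$(1-t)z+tf_0+\sum_{e\in S}\alpha_e\phi_e .$$
It stores and returns such points as $(t,\alpha)$. Affine combinations cost $O(|S|)$ operations, and evaluation on $S$ costs one multiplication by $\Gamma_{SS}$. No norms or gaps are ever computed. At every depth, each loss is an original loss minus an affine function, whose slope is stored.

Each call also evaluates its own output, which serves as the next starting point. A run of Algorithm 1 then needs $O(1)$ draws and multiplications on $S$ for each $j<r$, and $O(r)$ gradient steps for $j=r$. As $r=O(\log(2n))$, a call performs $O(c(S)\log(2n))$ expected operations outside its recursive calls, for fixed $\Lambda$.

*Total work.* Given a call on $S$, the expected sum of the costs $c(B)$ over its direct recursive calls is at most
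$$O(\sqrt\Lambda\log\Lambda)\sum_{j\ge1}(4j+3)\,C\,(2^{9-j}/\Lambda)^\theta\,c(S)=O(\Lambda^{1/2-\theta}\log\Lambda)\,c(S).$$
Since $\theta>1/2$, a sufficiently large constant $\Lambda$ makes this at most $c(S)/2$. The expected sum of costs at depth $h$ is then at most $2^{-h}c(E)$. The extra factor $O(n)$ at the last depth is cancelled by $2^{-h}\le1/n$. One halving on $E$ therefore takes $O(c(E)\log(2n))$ expected operations.

If $\lambda<1$, apply Lemma 1 once more with $\mu=1$, which contributes the factor $\rho(\lambda)$. Starting from $f_0=z=0$, perform $\lceil\log_2(1/\varepsilon)\rceil$ halvings. ∎

### 4.2 Equivalence between Kronecker and two-step kernel ridge regression

The next identity is a form of the contour integral for Sylvester equations (Rosenblum, 1956). Its use here rests on the fact that the regularization parameters and weights do not depend on the data. The identity therefore survives the removal or addition of instances and tasks.

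**Theorem 2.** *For real $u$, let $f_u$ be the two-step model with $\lambda_d=\mathrm i\sqrt\lambda\,e^{u}$ and $\lambda_t=\mathrm i\sqrt\lambda\,e^{-u}$. On every complete training set and at every test dyad,*
$$f^{\rm KK}_\lambda=-\frac1\pi\,\operatorname{Im}\int_{-\infty}^\infty f_u\,du .$$
*Moreover, for $\varepsilon\in(0,1)$, put $h=1/\log(9/\varepsilon)$ and $L=\lceil2h^{-1}\log(1+3\sqrt m\,\lambda^{-1/4}/\varepsilon)\rceil$. On every complete training set with at most $m$ instances and at most $m$ tasks, and at every test dyad,*
$$\Big|f^{\rm KK}_\lambda+\frac h\pi\operatorname{Im}\sum_{l=-L}^Lf_{lh}\Big|\le\frac{\varepsilon\,\|Y\|_F}{\sqrt\lambda}. \tag{9}$$

*Proof.* Positive semi-definiteness and the bound on the diagonal give $\mathbf k=K^{1/2}\mathbf a$ and $\mathbf g=G^{1/2}\mathbf b$ with $\|\mathbf a\|,\|\mathbf b\|\le1$. In real orthonormal eigenbases of $K$ and $G$, with eigenvalues $\sigma_i,s_j\in[0,m]$, either prediction has the form
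$$\sum_{i,j}a_ib_j\tilde Y_{ij}\sqrt{\sigma_is_j}\;\varphi(\sigma_i,s_j),\qquad\|\tilde Y\|_F=\|Y\|_F. \tag{10}$$
The filter $\varphi$ is $1/(\sigma s+\lambda)$ for Kronecker KRR. For $f_u$ it is
$$\psi(u)=\frac1{(\sigma+\mathrm i\sqrt\lambda e^u)(s+\mathrm i\sqrt\lambda e^{-u})}.$$
Terms with $\sigma s=0$ vanish in (10). For $\sigma,s>0$, the residue theorem gives
$$\frac1{\sigma s+\lambda}=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\tau}{(\sigma+\mathrm i\tau)(\lambda-\mathrm i\tau s)}=-\frac1\pi\operatorname{Im}\int_{-\infty}^\infty\psi(u)\,du .$$
For the second equality, pair $\tau$ with $-\tau$ and substitute $\tau=\sqrt\lambda e^u$. This proves the identity.

By (10) and the Cauchy–Schwarz inequality, (9) follows if the error in the filter, multiplied by $\sqrt{\lambda\sigma s}$, is at most $\varepsilon$. We use Theorem 5.1 of Trefethen and Weideman (2014). It concerns a function that is analytic in the strip $|\operatorname{Im}u|<a$, tends to zero uniformly at its ends, and has $L^1$ norm at most $M$ on each horizontal line in it. For such a function, the infinite trapezoidal sum with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$.

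Take $a=\pi/6$. For $x,y\ge0$ and $|\vartheta|\le2\pi/3$ we have $|x+ye^{\mathrm i\vartheta}|\ge(x+y)/2$. Thus, for real $u$ and $|v|<a$,
$$|\psi(u+\mathrm iv)|\le\frac4{\sqrt\lambda\,(\sigma e^{-u}+se^u)},$$
and we may take $M=2\pi/\sqrt{\lambda\sigma s}$. The scaled discretization error is at most $4/(e^{\pi^2/(3h)}-1)\le\varepsilon/2$.

For real $u\ge0$, the two factors in the denominator of $\psi$ have moduli at least $\sqrt\lambda e^u$ and $(s\sqrt\lambda e^{-u})^{1/2}$. Together with the symmetric bound for $u<0$, this gives $\sqrt{\lambda\sigma s}\,|\psi(u)|\le\sqrt m\,\lambda^{-1/4}e^{-|u|/2}$. The terms with $|l|>L$ thus contribute at most $\frac4\pi\sqrt m\,\lambda^{-1/4}e^{-Lh/2}\le\varepsilon/2$. ∎

### 4.3 Hardness of exact shortcuts with missing labels

For complete data, the cost of the closed form does not depend on $\lambda$, and leave-one-out values for Setting A come with it. The next theorem shows what it would take to keep these properties when labels are missing. It is in the spirit of the reductions of Kyng and Zhang (2017) and Musco et al. (2018). The kernels are fixed in advance, and the input is encoded entirely in $E$ and the labels.

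**Theorem 3.** *There is an explicit sequence of $m\times m$ kernel matrices $K=G$ for which the following statements hold for every $c\ge2$.*

*(a) Suppose that Kronecker KRR can be trained to relative gap $\varepsilon$, for every $E$, $\mathbf y$ and $\lambda\le1$, in $m^c\operatorname{polylog}(m,1/\lambda,1/\varepsilon)$ operations. Let $A\in\{0,\pm1\}^{s\times s}$ be invertible, with at most four nonzero entries in each row and column and $\|A^{-1}\|\le\kappa$. Then any system with matrix $A$ can be solved to relative error $\varepsilon$ in $s^{c/2}\operatorname{polylog}(s,\kappa,1/\varepsilon)$ operations.*

*(b) Suppose that all leave-one-out predictions for Setting A can be computed to error $\varepsilon$, for every $E$, $\mathbf y$ and $\lambda\ge1$, in $m^c\operatorname{polylog}(m,\lambda,\|\mathbf y\|,1/\varepsilon)$ operations. Then, for each fixed $r\ge3$, a randomized algorithm detects directed cycles of length $r$ in graphs with $s$ arcs in $s^{c/2}\operatorname{polylog}(s)$ operations.*

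*Proof.* *The kernels.* Let $b\ge3$ and $X=\{0,1\}^b$. An *octet* is a set of eight strings in $X$ that agree outside their last three bits. Take orthonormal vectors $\mathbf e_{x,l}$ for $x\in X$ and $0\le l\le4b$. The instances, and likewise the tasks, are the vectors $\mathbf u/2$, where $\mathbf u$ is either

- $\mathbf e_{x,l}-\mathbf e_{x',l+1}$, with $x$ and $x'$ differing in at most one bit, or
- a signed sum of one to four distinct vectors $\mathbf e_{x,l}$, with a common $l$ and all $x$ in one octet.

There are $m=O(b^22^b)$ such vectors, each of norm at most one. With linear kernels, a model is a matrix $W$, its norm is $\|W\|_F$, and it predicts $\frac14\mathbf u^\top W\mathbf v$. We call the entries of $W$ *cells*. If $Z$ maps the cells in use to the predictions on $E$, then the kernel matrix is $\Gamma=ZZ^\top$.

*Wires.* Every permutation of $X^2=\{0,1\}^{2b}$ is a composition of $T=4b-1$ permutations that can change only bit $1,2,\dots,2b,\dots,2,1$, respectively. This decomposition can be found in $4^b\operatorname{poly}(b)$ operations (Beneš, 1965; Waksman, 1968). Let $l_t$ and $l_t'$ count how many of the first $t$ permutations act on the first and on the second half of the string. Write $W_t(x,x')$ for the cell in row $(x,l_t)$ and column $(x',l_t')$, and call $t$ its *stage*.

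Following a point of $X^2$ through the composition gives a *wire* of $T+1$ cells. Different wires are disjoint. Call a set $\{x\}\times\text{octet}$, at a fixed stage, a *socket*. Up to the factor $\frac14$, each of the following is the prediction at some dyad:

- the difference of two consecutive cells of a wire;
- a signed sum of at most four cells of a socket.

Any partial matching from stage $0$ to stage $T$ extends to a permutation, so it can be realized by wires.

*Part (a).* Choose $b$ with $4^b=O(s)$ and at least $s$ sockets per stage. Give each variable a socket at stage $0$ and each equation a socket at stage $T$. For each nonzero $A_{ij}$, run a wire from the socket of variable $j$ to the socket of equation $i$. Put three kinds of dyads in $E$:

- all differences along these wires, with label zero;
- the differences between the first used cell of each variable socket and its other used cells, with label zero;
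- for each equation, the corresponding signed sum, labelled with a quarter of its right-hand side.

These labels are fitted exactly by the matrix $W^*$ that holds the $j$th coordinate of the solution in every cell belonging to variable $j$.

For arbitrary values $W$ of the used cells, let $\eta=\|ZW\|_\infty$ and let $x_j$ be the first cell of variable $j$. Every cell of that variable is within $16b\eta$ of $x_j$. Hence $\|A\mathbf x\|_\infty\le(4+64b)\eta$. It follows that the smallest singular value of $Z$ satisfies $\sigma_{\min}^{-1}\le\kappa\operatorname{poly}(s)$.

The ridge solution is $W_\lambda=(Z^\top Z+\lambda I)^{-1}Z^\top ZW^*$, so $\|W_\lambda-W^*\|_F\le\lambda\sigma_{\min}^{-2}\|W^*\|_F$. By (2), it suffices to take $\lambda$ and the relative gap polynomially small in $\varepsilon/(s\kappa)$ and to read the solution from the cells. Since $m^2=s\operatorname{polylog}(s)$, part (a) follows.

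*Part (b).* Colour the vertices independently and uniformly by $\mathbb Z_r$, and keep the arcs that increase the colour by one (Alon et al., 1995). A given $r$-cycle survives with probability at least $r^{-r}$, so a constant number of repetitions suffices.

Let $h=\lceil\log_2s\rceil$. Replace each non-isolated vertex by a root with an incoming and an outgoing tree. These trees have at most two children per node and one leaf per arc, with all leaves at depth $h$. Join the two leaves of each arc. The resulting undirected graph has $O(s\log s)$ edges and maximum degree four. Its vertices lie in $r(2h+1)$ cyclically ordered layers, and its edges join consecutive layers.

Choose $b$ with $4^b=O(s\log s)$ and enough sockets. Give each vertex of this graph a socket at stage $0$, with one central cell linked to one further cell for each incident edge. Give each edge a socket at stage $T$, run two wires to it, and link their ends. The links and wires form a subdivision $H$ in which every edge has become a path of length $8b+1$. Thus $H$ has $R=r(2h+1)(8b+1)$ cyclic layers.

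Call the middle links of the paths between the last and first original layers the *seam*. A closed walk that uses the seam an odd number of times has nonzero winding number. Its length is therefore at least $R$. Length $R$ is possible exactly when an $r$-cycle has survived, because the walk must then move in one direction throughout.

Build two training sets, each with one dyad per edge of $H$. In the first, every dyad is a difference of cells. In the second, the seam dyads are sums. In both, $16Z^\top Z$ has the degrees of $H$ on its diagonal and $-1$ on the edges, except for $+1$ on the seam in the second set. The two kernel matrices $\Gamma_1,\Gamma_2$ therefore have norm at most $1/2$. Expanding traces as sums over closed walks shows that $\operatorname{tr}\Gamma_1^t=\operatorname{tr}\Gamma_2^t$ for $t<R$. For $t=R$, the traces agree if no cycle has survived, and otherwise differ by at least $2\cdot16^{-R}$.

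Take $\lambda=4n\,16^R$ and $\delta=16^{-R}\lambda^{-R-1}$. In the Neumann series of
$$\operatorname{tr}(\Gamma_1+\lambda I)^{-1}-\operatorname{tr}(\Gamma_2+\lambda I)^{-1},$$
the terms with $t>R$ total at most $2n\lambda^{-R-2}=\delta/2$ in absolute value. The difference thus has absolute value at least $3\delta/2$ if a cycle has survived, and at most $\delta/2$ otherwise.

The standard leave-one-out residual at $e$ is $\alpha_e/[(\Gamma+\lambda I)^{-1}]_{ee}$, where $\boldsymbol\alpha=(\Gamma+\lambda I)^{-1}\mathbf y$. Choose $\mathbf y=(\Gamma+\lambda I)\mathbf 1$. The residuals are then the reciprocals of the diagonal entries, and each is at least $\lambda$. Computing them to error $\varepsilon=\delta/(10n)$ determines each trace to within $\delta/10$, which separates the two cases. Both $\log\lambda$ and $\log(1/\varepsilon)$ are polylogarithmic in $s$. ∎

A cubic closed form for missing labels would thus solve these sparse systems in about $s^{3/2}$ operations. We know of no subquadratic method for them, even when $\kappa$ is polynomial in $s$; see Peng and Vempala (2021) for background. In part (b), any $c<4$ would contradict the $k$-cycle hypothesis (Ancona et al., 2019), which states that no exponent below two works for all cycle lengths. That reduction uses a large $\lambda$ and high precision, so it concerns exact shortcuts and does not exclude coarse approximations.

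## 5. Efficient algorithms for Kronecker kernel ridge regression

We now construct sampling schemes for Theorem 1, and then draw the consequences of Theorem 2.

### 5.1 Efficient training with missing labels

**Corollary 1 (Arbitrary kernels).** *Fix $\omega\in(5/2,3]$. For arbitrary $K$, $G$ and $E$, problem (1) can be solved in the sense of Theorem 1 with*
$$O\Big(\min\big\{m^2q^{\omega-2},\;n(m+q)\big\}\,\rho(\lambda)\log(2n)\log(2/\varepsilon)\Big)$$
*expected operations. The same holds for any positive semi-definite pairwise kernel, bounded by one, that is a linear combination of a fixed number of Kronecker kernels.*

*Proof.* Pad $m$ and $q$ to powers of two, and index the instances and tasks by vector spaces over $\mathbb F_2$. The members of the scheme are the sets $S=E\cap V$, where $V$ is an affine subspace of the product space and serves as the description. Put
$$c(S)=|V|^{\omega-2}m^{4-\omega}.$$
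Since $|V|\le m^2$, we have $c(S)\ge|V|\sqrt m$. This covers listing $V$ and all linear algebra over $\mathbb F_2$.

To draw a sample, take a uniformly random affine subspace $V'\subseteq V$ with $|V'|=p|V|$. The affine group of $V$ is transitive on ordered pairs of distinct points. Each point is therefore included with probability $p$, and each pair with probability $p(p|V|-1)/(|V|-1)\le p^2$. So $E\cap V'$ is balanced, and its cost is $p^{\omega-2}c(S)$.

It remains to multiply by $\Gamma_{SS}$. Let $V_0$ be the linear space parallel to $V$, and define
$$U=\{x:(x,0)\in V_0\},\qquad U'=\{y:(0,y)\in V_0\}.$$
Then $V$ is a union of $t$ cosets of $U\times U'$, each a rectangle $I_u\times I_u'$. Two points of $V$ in the same row or column belong to the same coset. The rectangles therefore have disjoint row sets and disjoint column sets. If their side lengths are $a\ge a'$, then $ta\le m$ and $|V|=taa'$.

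Extend a vector on $S$ by zeros, and write it as blocks $X_1,\dots,X_t$. Block $u$ of the product is
$$\sum_{v=1}^tK_{I_u,I_v}\,X_v\,G_{I_v',I_u'}.$$
Cutting the matrices into squares of side $a'$ computes each term in $O(a^2(a')^{\omega-2})$ operations. The total is of order
$$t^2a^2(a')^{\omega-2}=|V|^{\omega-2}(ta)^{4-\omega}\le c(S).$$
We have a scheme with exponent $\omega-2>1/2$ and $c(E)=m^2q^{\omega-2}$.

For the second bound, take all subsets of $E$, with $c(S)=|S|(m+q)$, and sample uniform subsets of size $\lceil p|S|\rceil$. This scheme has exponent one, and multiplication is the generalized vec trick. For a linear combination of kernels, multiply term by term. ∎

The first bound is, up to the logarithms and $\rho(\lambda)$, the cost of one product $KXG$ on the complete grid with a multiplication algorithm of exponent $\omega$. The second bound can also be obtained from accelerated coordinate methods by storing the product of $K$ with the coefficient matrix, and we do not claim it as new.

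When the objects are time points or positions on a lattice, the kernel is often stationary. It then need not be a product.

**Corollary 2 (Stationary kernels).** *Let $E$ be any subset of a rectangular grid with $N$ points in a fixed dimension. Suppose that $\Gamma(e,e')$ is a given function of $e-e'$. Then problem (1) can be solved in the sense of Theorem 1 with $O(N\log^2(2N)\,\rho(\lambda)\log(2/\varepsilon))$ expected operations.*

*Proof.* A member $S$ is described by a length $s$, an injection $x:S\to\{0,\dots,s-1\}$, and a table $\gamma$ on the integers in $(-s,s)$ such that $\Gamma(e,e')=\gamma(x(e)-x(e'))$. Its cost is $c(S)=s\log_2(2s)$. Multiplication is a convolution, which the fast Fourier transform computes in $O(c(S))$ operations.

To describe $E$, read the grid coordinates as the digits of an integer, with each base twice the corresponding side length. Distinct difference vectors then give distinct integer differences, and $s=O(N)$. Unused entries of the table are set to zero.

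To draw a sample, find a prime $P\in[2s,4s]$ by sieving. The integers in $(-s,s)$ are distinct modulo $P$, so $\gamma$ extends by zeros to $\mathbb Z_P$. Draw $u\in\mathbb Z_P$ and $v\in\mathbb Z_P\setminus\{0\}$ uniformly, and put $s'=\lceil pP\rceil$. Let $B$ consist of the elements $e\in S$ for which
$$x(e)\equiv u+v\,x'(e)\pmod P\quad\text{for some }x'(e)\in\{0,\dots,s'-1\}.$$
The affine group of $\mathbb Z_P$ is transitive on ordered pairs of distinct points, so $B$ is balanced with rate $s'/P\ge p$. It is described by $x'$ and the table $\gamma'(d)=\gamma(vd\bmod P)$. Since $ps>1$, we have $s'\le5ps$, and thus $c(B)=O(p\,c(S))$. Theorem 1 applies with $\theta=1$. ∎

The extended tables are used only for multiplication, so they need not be positive semi-definite.

### 5.2 Efficient hold-out computation and online updating

We return to complete data and the squared loss. The accuracy is $\varepsilon\|Y\|_F/\sqrt\lambda$ for each prediction, and
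$$L=O\big(\log(2/\varepsilon)\,\log(2+m/(\varepsilon^2\sqrt\lambda))\big)$$
is as in Theorem 2. No lower bound on $\lambda>0$ is needed, and $\omega$ may be below $5/2$.

**Corollary 3 (Settings B, C and D).** *All $mq$ leave-one-out predictions of Kronecker KRR for Settings B, C and D can be computed in $O(m^\omega L)$ operations.*

*Proof.* Fix one of the $2L+1$ pairs $(\lambda_d,\lambda_t)$, and let $P=(K+\lambda_dI)^{-1}$ and $Q=(G+\lambda_tI)^{-1}$. These take $O(m^\omega)$ operations, because $P=(K-\lambda_dI)(K^2+|\lambda_d|^2I)^{-1}$ only requires inverting a positive definite matrix, and likewise for $Q$. Their diagonal entries have negative imaginary parts and are thus nonzero. Define
$$M^k=I-\operatorname{diag}(P)^{-1}P,\qquad M^g=I-\operatorname{diag}(Q)^{-1}Q .$$
Row $i$ of $M^k$ vanishes at position $i$. By row $i$ of the equation $P(K+\lambda_dI)=I$, its other entries are $K_{i,-i}(K_{-i,-i}+\lambda_dI)^{-1}$. The hold-out predictions of this two-step model are therefore
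$$F^{\rm B}=M^kYQG,\qquad F^{\rm C}=KPY(M^g)^\top,\qquad F^{\rm D}=M^kY(M^g)^\top .$$
These are the formulas of Stock et al. (2016), with imaginary parameters.

Each reduced training set is complete, so (9) applies to all of them with the same nodes and weights. Summing the matrices above over the nodes, taking imaginary parts and multiplying by $-h/\pi$ gives the result. ∎

Settings B and C can also be treated by diagonalizing the kernel matrix that is not held out, which splits the model into ordinary ridge regressions. In Setting D both matrices change, and that argument is not available.

**Corollary 4 (Online updating).** *As long as there are at most $m$ instances and at most $m$ tasks, Kronecker KRR can be maintained with $O(m^2L)$ operations per added instance or task.*

*Proof.* For each node, store $P$, $Q$ and $A=PYQ$. When an instance is added, block inversion writes the new $P$ as $\operatorname{diag}(P,0)+\mathbf u\mathbf v^\top$ in $O(m^2)$ operations. The new coefficient matrix is $A$, padded with a zero row, plus $\mathbf u(\mathbf v^\top Y_{\rm new})Q$. This also takes $O(m^2)$ operations. Tasks are handled symmetrically, and (9) holds after every update. ∎

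## 6. Conclusions and perspectives

For bounded kernels and a fixed regularization parameter, training with missing labels costs only logarithmic factors more than multiplication, whenever multiplication becomes sufficiently cheaper on balanced subsamples. The pattern of labels, the spectrum and the choice of smooth convex loss play no role in this bound. On complete data, Kronecker KRR inherits the hold-out and online shortcuts of two-step KRR, so these shortcuts need no longer decide the choice between the two estimators. Cubic-time exact training or cross-validation with missing labels would, by Theorem 3, give faster algorithms for sparse linear systems or cycle detection.

Our bounds count exact arithmetic operations, and their constants have not been optimized. We have not studied rounding errors or practical running times. Two theoretical questions also remain. The first is whether the exponent $5/2$ in Corollary 1 can be lowered to the matrix multiplication exponent. The second is whether Kronecker products of three or more arbitrary kernels can be trained at the cost of one multiplication.
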